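# Equivalence and minimal realization of stationary quantum trajectories with invertible Kraus operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which quantum systems generate a given measurement record, and how small they can be, for discrete-time instruments with one invertible Kraus operator per outcome, started in a stationary state. All irreducible instruments of this type with a given record arise from finitely many explicit models by adding a register that is never observed. These models are indexed by representations of a real Lie algebra with a prescribed highest restricted weight. The smallest one reproduces the whole conditional state, and no model with one Kraus operator per outcome is smaller. If each measurement can be undone by later outcomes, no quantum model of any kind is smaller. Without this hypothesis, a noisy model can be exponentially smaller. In a half-filled fermionic system on $N$ sites, the method reduces $\binom{N}{N/2}$ levels to the optimal $N$, while projection onto the output algebra removes none.

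## I. Introduction

The cost of running a quantum filter, or of simulating a monitored system on quantum hardware, grows with the dimension of the model. Grigoletto and Ticozzi [1] showed that this dimension can be lowered exactly, and without losing complete positivity, by projecting onto the algebra generated by the observable subspace (see [2] for continuous time). Their construction raises the two basic questions of realization theory: which models generate the same outputs, and which of them is the smallest?

For linear realizations the answers are classical [3]. For quantum models, existence has been characterized through semidefinite representable cones of maps [4], and can fail [5]. The standard lower bound on the dimension is the square root of the linear dimension (see, e.g., [6]), and tensor-network truncation gives approximate reductions [7]. Equivalent models have been classified when the entire quantum output is accessible [8], or when the state trajectories are required to agree [9]. To our knowledge, when only the classical record is given, neither a comparable classification nor a formula for the minimal dimension has appeared.

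In this work we give both for instruments with *one invertible Kraus operator per outcome*, started in a *stationary state*. In the irreducible case, the irreducible instruments of this type with a given record fall into finitely many explicit families (Theorem 1). The projection of [1] removes the redundancy within a family, but never passes from one family to another. Passing to the smallest family gives the minimal dimension among models with one Kraus operator per outcome. For reversible measurements it gives the minimal dimension among *all* quantum models (Theorem 2), and every smaller model is exposed by its record exponentially fast, whatever the initial states (Corollary 1). Projective measurements are outside the class we reduce.

Several ideas are borrowed. Comparing records through norms of matrix products, and passing to Zariski closures, come from the theory of matrix equilibrium states [10], [11]. The group generated by the Kraus operators appears in [12] as the instrumental Lie group. The unobserved register is related to dark subspaces [13]. To remove noise from a competing model we use minimal completely positive idempotents, as in Hamana's construction of injective envelopes [14], inside a cone of maps similar to those of [4].

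Section II states the problem and Section III introduces the Kraus group. Section IV classifies equivalent models. Section V gives the reduction and proves its minimality, and Section VI contains examples.

## II. Model and problem definition

All Hilbert spaces are finite-dimensional and the outcome set $\Omega$ is finite. We write $a\lesssim b$ if $a\le Cb$ for a constant independent of the word or group element involved, and $a\asymp b$ if also $b\lesssim a$.

### A. Dynamics of interest

An *instrument* on $\mathcal H$ is a family $\{\mathcal M_k\}_{k\in\Omega}$ of completely positive (CP) maps on $\mathfrak B(\mathcal H)$ whose sum $\mathcal E$ preserves the trace. For a word $w=k_1\dots k_t$, put $\mathcal M_w=\mathcal M_{k_t}\cdots\mathcal M_{k_1}$, and likewise for products of matrices. As in [1], a *conditional evolution* (CE) is an instrument together with a linear output map $\mathcal C$.

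The *record* of an initial state $\rho$ is the law $P(w)=\operatorname{tr}\mathcal M_w(\rho)$. A *model* of $P$ is any instrument and state with this record. Its *dimension* is that of its Hilbert space, so a model on an algebra $\bigoplus_i\mathfrak B(\mathbb C^{d_i})$ has dimension $\sum_i d_i$.

**Definition 1.** An instrument is *perfect* if $\mathcal M_k=K_k\cdot K_k^\dagger$ for all $k$. It is *invertible* if it is perfect and every $K_k$ is invertible. It is *reversible* if, in addition, every $K_k^{-1}$ is a limit of scalar multiples of products $K_w$.

Two typical situations are the following.

- *Weak measurements with unitary feedback.* If the measurement operators $M_k$ are invertible and the $U_k$ are unitary, then $K_k=U_kM_k$ is an invertible instrument.
- *Weak measurements of a two-valued observable, sometimes skipped.* Let $Q$ be a projector and $U$ a unitary. Take the Kraus operators $\sqrt p\,U$ and $U(a_kQ+b_k(1-Q))$, with $p,a_k,b_k>0$ and $\sum a_k^2=\sum b_k^2=1-p$. The limits in Definition 1 form a closed semigroup. It contains $U^{-1}$, and hence $e^{s_kQ}$ with $s_k=\log(a_k/b_k)$. The $s_k$ all vanish or take both signs, so the closed subsemigroup of $\mathbb R$ they generate is a group. The instrument is therefore reversible.

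### B. Stationary records

A family of matrices is *irreducible* if it has no nontrivial common invariant subspace. An instrument is irreducible if its Kraus operators are. A state is *stationary* if $\mathcal E(\rho)=\rho$. We use three standard facts [15, Ch. 6], [16].

**(F1)** For an irreducible instrument, the fixed points of $\mathcal E$ are the multiples of one positive definite state $\rho$, and those of $\mathcal E^\dagger$ are the scalars. The record of $\rho$ is ergodic. We call it *the* record of the instrument.

**(F2)** For any instrument, the Cesàro means of $\mathcal E^t(\rho_0)$ converge to a stationary state. Every stationary state is a mixture of the stationary states of irreducible restrictions to mutually orthogonal invariant subspaces.

**(F3)** For an irreducible family of invertible matrices, the map $X\mapsto\sum_kK_k^\dagger XK_k$ has a unique positive semidefinite eigenvector $S^2$, up to scale. It is positive definite, with eigenvalue $r^2>0$. Thus $r^{-1}SK_kS^{-1}$ is an instrument, called the *normalization* of $K$, and $\sum_{|w|=t}\|K_w\|^2\asymp r^{2t}$.

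**Problem 1.** Given a CE with an invertible instrument, and a stationary state $\rho$, find a CE $(\{\check{\mathcal M}_k\},\check{\mathcal C})$ of least dimension and a state $\tau$ with the same record, such that
$$\check{\mathcal C}\check{\mathcal M}_w(\tau)=\mathcal C\mathcal M_w(\rho)\qquad\text{for every word }w.$$

*Remark 1.* In [1], exactness is required for all initial states, and the reduced model need not be minimal. Here the initial state is stationary and we ask for the minimum. Other initial states are treated asymptotically in Corollary 1.

## III. The Kraus group and observability

We start from a form of the Gibbs property of matrix equilibrium states [10].

**Lemma 1.** *Let $\mathcal M,\mathcal M'$ be irreducible instruments with records $P,P'$. Then $P(w)\asymp\|\mathcal M_w\|$, which is $\asymp\|K_w\|^2$ in the perfect case. If $P'\lesssim P$, then $P'=P$.*

*Proof.* Since $\rho>0$, all CP maps $\mathcal F$ satisfy $\|\mathcal F\|\asymp\operatorname{tr}\mathcal F(1)\asymp\operatorname{tr}\mathcal F(\rho)$. An invariant probability measure that is absolutely continuous with respect to an ergodic one equals it. ∎

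### A. The Kraus group

Let $K=\{K_k\}$ be invertible matrices, and regard $GL(\mathcal H)$ as a *real* algebraic group. The Zariski closure of the semigroup $\{zK_w:z\in\mathbb C^\times\}$ is a group with finitely many connected components.

**Definition 2.** The *Kraus group* $G$ of $K$ is the subgroup formed by those components that meet the semigroup.

We recall the facts we need [17]–[19].

**(G1)** A polynomial identity in $g,\bar g$ that holds on the semigroup holds on $G$. The Lie algebra of $G$ contains the real-diagonalizable part in the real Jordan decomposition of each of its elements. The Kraus group of a direct sum $K\oplus K'$ projects onto $G$.

**(G2)** Suppose $K$ is a direct sum of irreducible families. By Mostow's theorem there is an *adapted* Hermitian inner product, for which the summands are orthogonal and $G$ is closed under adjoints. It need not be the physical one. Each $g\in G$ is then uniquely
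$$g=ue^X,\qquad u\in G_c,\quad X\in\mathfrak p,$$
where $G_c$ consists of the unitary elements of $G$, and $\mathfrak p$ of the self-adjoint elements of $\operatorname{Lie}G$. The subgroup $G_c$ is maximal compact, and all maximal compact subgroups are conjugate. The space $\mathfrak p$ is the orthogonal complement of $\operatorname{Lie}G_c$ for the form $\operatorname{Re}\operatorname{tr}(XY)$.

In the setting of (G2), we will work with the real Lie algebra
$$\mathfrak g=\mathfrak p+[\mathfrak p,\mathfrak p]=\mathfrak z\oplus\mathfrak s .$$
It is an ideal of $\operatorname{Lie}G$ with a commuting complement. Its center $\mathfrak z$ lies in $\mathfrak p$ and contains the identity, and $\mathfrak s$ is semisimple without compact factors.

### B. The record determines the conditional state

The next result shows that the output map plays no role in Problem 1.

**Proposition 1.** *Let $K$ be an irreducible invertible instrument with stationary state $\rho$, and let $(\check{\mathcal M},\tau)$ be any model of its record. There is a linear map $\mathcal D$ with $\mathcal D\check{\mathcal M}_w(\tau)=\mathcal M_w(\rho)$ for all $w$.*

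*Proof.* Consider the reachable and non-observable subspaces
$$\mathscr R=\operatorname{span}\{\mathcal M_w(\rho)\},\qquad \mathscr N=\{Z:\operatorname{tr}\mathcal M_w(Z)=0\ \ \forall w\}.$$
By (G1), both are invariant under $Z\mapsto gZg^\dagger$, $g\in G$. By (G2), this representation is completely reducible. Hence $\mathscr R=(\mathscr R\cap\mathscr N)\oplus\mathscr W$ with $\mathscr W$ invariant.

The component of $\rho$ in $\mathscr R\cap\mathscr N$ is a traceless fixed point of $\mathcal E$, so it vanishes by (F1). Thus $\rho\in\mathscr W$, which gives $\mathscr R=\mathscr W$ and $\mathscr R\cap\mathscr N=0$.

If $\sum_wc_w\check{\mathcal M}_w(\tau)=0$, equality of the records puts $\sum_wc_w\mathcal M_w(\rho)$ in $\mathscr R\cap\mathscr N$, so this sum is zero too. Therefore $\mathcal D$ is well defined. ∎

## IV. Equivalent models

Throughout this section $K$ is an irreducible invertible instrument, and an adapted inner product is fixed.

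### A. Lifts and cores

By a *module* we mean an irreducible representation $\sigma$ of $\mathfrak g$ on a Hilbert space $V_\sigma$, with $\sigma(\mathfrak p)$ self-adjoint, up to equivalence. By the unitary trick, these are all the irreducible complex representations in which $\mathfrak z$ acts by real scalars.

For $X\in\mathfrak p$, let $h_\sigma(X)$ be the largest eigenvalue of $\sigma(X)$. Fix a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$ and a closed Weyl chamber $\mathfrak a^+\subseteq\mathfrak a$. On $\mathfrak a^+$, the function $h_\sigma$ agrees with a linear form $\lambda_\sigma$, the *highest restricted weight*. This is the restriction to $\mathfrak a$ of the usual highest weight, for compatible orderings [19]. Every element of $\mathfrak p$ is conjugate into $\mathfrak a^+$ by an inner automorphism, so $\lambda_\sigma$ determines $h_\sigma$.

The group $G_c$ acts on modules by $\sigma\mapsto\sigma(u^{-1}\cdot u)$. Its identity component acts trivially, so the orbits are finite, and they are singletons if $G$ is connected. Since $K$ is irreducible, the modules occurring in $\mathcal H$ form one orbit $\Lambda_0$. Let $\lambda$ be the highest restricted weight of one of them.

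**Definition 3.** A *lift* is an orbit $\Lambda$ containing a module with $\lambda_\sigma=\lambda$. We write $\pi_\Lambda=\bigoplus_{\sigma\in\Lambda}\sigma$, acting on $V_\Lambda=\bigoplus_{\sigma\in\Lambda}V_\sigma$, and $d_\Lambda=\dim V_\Lambda$.

**Lemma 2.** *There are finitely many lifts. An orbit $\Lambda$ is a lift if and only if*
$$\max_{\sigma\in\Lambda}h_\sigma=\max_{\sigma\in\Lambda_0}h_\sigma\quad\text{on }\mathfrak p, \tag{1}$$
*and in that case $\{h_\sigma:\sigma\in\Lambda\}=\{h_\sigma:\sigma\in\Lambda_0\}$.*

*Proof.* If two orbits share one function $h_\sigma$, the action of $G_c$ shows that they share all of them, and (1) follows. Conversely, (1) equates two maxima of finitely many linear forms on $\mathfrak a^+$. A form from each side must then agree on an open set, hence everywhere, so the orbits share a function $h_\sigma$.

For $X\in\mathfrak p$ we have $\|\sigma(X)\|=\max h_\sigma(\pm X)$. Since $\mathfrak g=\mathfrak p+[\mathfrak p,\mathfrak p]$, fixing $\lambda_\sigma$ bounds $\|\sigma(Y)\|$ for every $Y\in\mathfrak g$. It therefore bounds the highest weight for $\mathfrak s$, which lies in a lattice. It also determines the action of $\mathfrak z$. ∎

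Fix a lift $\Lambda$ and an integer $m\ge1$, and put $\pi=\pi_\Lambda\otimes1_m$. For each $u\in G_c$, the representations $\pi$ and $\pi(u\cdot u^{-1})$ are equivalent and respect adjoints. Hence there is a unitary $u'$ with
$$u'\pi(Y)u'^{-1}=\pi(uYu^{-1}),\qquad Y\in\mathfrak g. \tag{2}$$
By Schur's lemma, $u'$ is unique up to a factor $\bigoplus_\sigma1_{V_\sigma}\otimes U_\sigma$ with each $U_\sigma$ unitary. Define
$$\widehat G=\{\,ue^X\oplus u'e^{\pi(X)}:\ u\in G_c,\ X\in\mathfrak p,\ u'\text{ unitary satisfying (2)}\,\}.$$

**Lemma 3.** *Choose any $K'_k$ with $K_k\oplus K_k'\in\widehat G$, and let $L$ be the Kraus group of $K\oplus K'$. Then:*

1. *$\|K'_w\|\asymp\|K_w\|$.*
2. *For $X\in\mathfrak p$, the operator $\pi(X)$ is the unique real-diagonalizable $X'$ with $X\oplus X'\in\operatorname{Lie}L$.*
3. *If $m=1$, the family $K'$ is irreducible.*

*Proof.* Let $\widetilde G$ be the connected group whose Lie algebra is the graph of $\pi$. The operators $u\oplus u'$ form a compact group $\widehat G_c$ that normalizes $\widetilde G$. The Cartan decomposition of $\widetilde G$ gives $\widehat G=\widehat G_c\widetilde G$, so $\widehat G$ is a group. It contains the scalars, because $h_\sigma(\pm1)=\pm1$ forces $\pi(1)=1$. By (1), $\|e^X\|=\|e^{\pi(X)}\|$ in the adapted norm. This proves 1.

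Next we check that $\widehat G$ is semialgebraic. It is the product of a compact linear group, a connected semisimple linear group, and $\{e^Y\oplus e^{\pi(Y)}:Y\in\mathfrak z\}$. The first two are semialgebraic. The set $\exp\mathfrak z$ consists of the positive definite elements of $G$ commuting with $\mathfrak g$, so it is semialgebraic too. By Lemma 2, the same characters of $\mathfrak z$ occur in $\mathcal H$ and $V_\Lambda$. Thus $e^{\pi(Y)}$ is a linear function of $e^Y$, and the third factor is semialgebraic.

A semialgebraic group has the same Lie algebra as its Zariski closure. Hence $\operatorname{Lie}L\subseteq\operatorname{Lie}\widehat G$. By (G1), some element of $\operatorname{Lie}L$ projects to $X$. Any such element has the form $X\oplus(\pi(X)+Y')$, with $Y'$ skew-adjoint and commuting with $\pi$. Its real-diagonalizable part is $X\oplus\pi(X)$, which lies in $\operatorname{Lie}L$ by (G1). Also, $\pi(X)+Y'$ has real spectrum only if $Y'=0$. This proves 2.

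Let $m=1$. By 2, a subspace invariant under $K'$ is invariant under $\pi$, so it is a sum of some of the inequivalent blocks $V_\sigma$. The products $K_w$ meet every component of $G$, so the $K'_w$ permute the blocks transitively. This proves 3. ∎

**Definition 4.** The *core* $K^\Lambda$ is the normalization of a family $K'$ chosen in Lemma 3 with $m=1$.

In this normalization $r=1$, by part 1 of the lemma. The matrix $S$ is block diagonal, because the map in (F3) preserves the cone of block-diagonal positive operators and so has an eigenvector there. Thus $K^\Lambda_k$ permutes the orthogonal blocks $V_\sigma$. The only freedom in its choice is one phase per block.

### B. Classification

**Theorem 1.** *Let $K$ and $K'$ be irreducible invertible instruments. They have the same stationary record if and only if, up to a unitary change of basis,*
$$K'_k=(K_k^\Lambda\otimes1_m)\bigoplus_{\sigma\in\Lambda}\big(1_{V_\sigma}\otimes U_{k,\sigma}\big) \tag{3}$$
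*for one of the finitely many lifts $\Lambda$, some $m\ge1$, and unitaries $U_{k,\sigma}$ on $\mathbb C^m$. Every lift occurs, and $K'$ determines $\Lambda$.*

*Proof.* A family of the form (3) is an instrument, and is similar through $S\otimes1$ to a family as in Lemma 3. By Lemmas 1 and 3(1), it has the same record as $K$. Lemma 3(2) shows that it determines $\Lambda$, and Lemma 3(3) shows that every lift occurs.

Conversely, suppose the records agree. Let $\rho,\rho'$ be the stationary states and $L$ the Kraus group of $K\oplus K'$. By (G1),
$$\operatorname{tr}(g\rho g^\dagger)=\operatorname{tr}(g'\rho'g'^\dagger)\qquad\text{for all }g\oplus g'\in L.$$
Both states are positive definite, so
$$\|g\|\asymp\|g'\|\quad\text{on }L. \tag{4}$$

Apply (G2) to $L$, obtaining $L_c$ and $\mathfrak p_L$. After conjugating by an element of $L$, we may assume that $L_c$ projects onto $G_c$. Then $\mathfrak p_L$ projects onto $\mathfrak p$. This projection is injective by (4), since $e^{tX'}$ is unbounded in $t\in\mathbb R$ for self-adjoint $X'\neq0$.

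It is also injective on $\mathfrak p_L+[\mathfrak p_L,\mathfrak p_L]$. Indeed, let $Y$ be in its kernel. The self-adjoint part of $Y$ is in the kernel too, so it vanishes, and $Y\in[\mathfrak p_L,\mathfrak p_L]$. For $X_1,X_2\in\mathfrak p_L$, the element $[Y,X_1]\in\mathfrak p_L$ projects to zero. Therefore
$$\operatorname{tr}(Y[X_1,X_2])=\operatorname{tr}([Y,X_1]X_2)=0.$$
Hence $\operatorname{tr}Y^2=0$, and the skew-adjoint operator $Y$ is zero.

It follows that $\mathfrak p_L+[\mathfrak p_L,\mathfrak p_L]$ is the graph of a representation $\pi$ of $\mathfrak g$ with $\pi(\mathfrak p)$ self-adjoint. The graph is normalized by $L_c$, which gives (2). By irreducibility of $K'$, the isotypic components of $\pi$ are permuted transitively. So $\pi=\bigoplus_{\sigma\in\Lambda}\sigma\otimes1_m$ for one orbit $\Lambda$. Applying (4) to $e^{tX}\oplus e^{t\pi(X)}$ as $t\to\infty$ gives (1), so $\Lambda$ is a lift.

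The polar decomposition of $L$ now gives $K_k\oplus K_k'\in\widehat G$. Thus $K'$ is similar to the right-hand side of (3). If $A$ is a similarity between two irreducible perfect instruments, then $A^\dagger A$ is a fixed point of a dual channel. By (F1), $A$ is a multiple of a unitary. ∎

### C. What the output algebra removes

**Proposition 2.** *For an instrument of the form (3), the algebra generated by the operators $K_w'^\dagger K_w'$ is $\bigoplus_{\sigma\in\Lambda}\mathfrak B(V_\sigma)\otimes1_m$.*

*Proof.* These operators belong to the stated algebra. Let $R$ be a unitary commuting with them. By (G1), $R$ commutes with $g^\dagger g$ for every $g$ in the Kraus group of $K'$, so $gRg^{-1}$ is unitary.

By Lemma 3(2), we may take $g=e^{tX'}$ with $X'=(S\otimes 1)\pi(X)(S\otimes 1)^{-1}$ and $X\in\mathfrak p$. As $X'$ is real-diagonalizable, boundedness of $e^{tX'}Re^{-tX'}$ for all real $t$ forces $[X',R]=0$. The operators $X'$ generate the stated algebra, and the bicommutant theorem concludes the proof. ∎

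This is the output algebra of [1] when the trace is the only output, and further outputs can only enlarge it. Projecting onto it discards exactly the register $\mathbb C^m$. Applied to $K$, it gives dimension $d_{\Lambda_0}$, even when another lift is smaller.

## V. Minimal quantum reduction

Theorem 1 suggests the following procedure.

> **Algorithm 1: Reduction to the smallest lift.**
>
> **Input:** a CE with an invertible instrument, and a stationary state $\rho$.
>
> 1. Decompose $\rho=\sum_ip_i\rho_i$, with $p_i>0$, as in (F2). Group the irreducible restrictions into classes with equal records.
> 2. For one member of each class $a$, find $\mathfrak g$, $\lambda$ and the lifts.
> 3. Choose a lift $\Lambda_a$ of least dimension. Form its core, with stationary state $\tau_a$.
>
> **Output:** $\check K_k=\bigoplus_aK_k^{\Lambda_a}$ and $\tau=\bigoplus_a\big(\sum_{i\in a}p_i\big)\tau_a$.

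The resulting dimension is
$$d_*=\sum_a\ \min_{\Lambda\text{ lift for }a}d_\Lambda . \tag{5}$$
Each $d_\Lambda$ is the size of the orbit times a number given by Weyl's dimension formula. We make no claim about the cost of computing the Kraus group.

### A. Removing noise and singular Kraus operators

A competing model need not be invertible, or even perfect. We now show when it can be replaced by an invertible one.

Every record has a minimal linear realization $P(w)=\varphi T_wx$, unique up to similarity [3], [4]. It is induced on $\mathscr R/(\mathscr R\cap\mathscr N)$ by any model. If some model is invertible, the $T_k$ are therefore invertible. If some model is reversible, condition (A2) below holds.

**Proposition 3.** *Let $\check{\mathcal M}$ be an irreducible instrument on $\check{\mathcal H}$ whose record $P$ has invertible matrices $T_k$. Suppose that one of the following holds:*

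- **(A1)** *$\check{\mathcal M}$ is perfect.*
- **(A2)** *Each $T_k^{-1}$ is a limit of positive multiples of products $T_w$.*

*Then $P$ is the record of an irreducible invertible instrument of dimension at most $\dim\check{\mathcal H}$.*

*Proof.* Let $\tau>0$ be the stationary state, and let $\mathscr A$ be the real algebra spanned by the pairs $(T_w,\check{\mathcal M}_w)$. Say that a CP map $\mathcal F$ *lies over* $T$ if $(T,\mathcal F)\in\mathscr A$. This relation respects products and limits. By linearity it implies
$$\|\mathcal F\|\asymp\operatorname{tr}\mathcal F(\tau)=\varphi Tx. \tag{6}$$

*Step 1: some CP map $\mathcal G_k$ lies over $T_k^{-1}$.* Under (A2), let $c_jT_{w_j}\to T_k^{-1}$. The maps $c_j\check{\mathcal M}_{w_j}$ are bounded by (6), and any limit point will do.

Under (A1), recall that the Drazin inverse $A^D$ inverts $A$ on its generalized eigenspaces with nonzero eigenvalue and vanishes on the remaining one. It is a polynomial in $A$, with real coefficients when $A$ is real. Hence the Drazin inverse of $(T_k,\check{\mathcal M}_k)$ belongs to $\mathscr A$. It equals $(T_k^{-1},\check K_k^D\cdot\check K_k^{D\dagger})$, whose second entry is CP.

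*Step 2: a minimal idempotent.* By (6), the CP maps lying over the identity form a compact semigroup $\Sigma$ that does not contain zero. Choose an idempotent $\Pi\in\Sigma$ of least rank.

For $\mathcal F\in\Pi\Sigma\Pi$, some sequence $\mathcal F^{n_j}$ with $n_j\to\infty$ converges to an idempotent $\Pi_0=\Pi\Pi_0\Pi$. Minimality of the rank gives $\Pi_0=\Pi$. A limit point of $\mathcal F^{n_j-1}$ is then an inverse of $\mathcal F$. Thus $\Pi\Sigma\Pi$ is a group with unit $\Pi$.

*Step 3: factorization of $\Pi$.* Put $A=\Pi(1)$. Every operator in the range of $\Pi$ is supported on the support of $A$. On that support,
$$\Theta(X)=A^{-1/2}\,\Pi(A^{1/2}XA^{1/2})\,A^{-1/2}$$
is a unital CP idempotent. By the structure theorem for fixed points of channels [15, Ch. 6], the range of $\Theta^\dagger$ is $\bigoplus_i\mathfrak B(\mathbb C^{d_i})\otimes\omega_i$ for certain states $\omega_i$, where $\sum_id_i\le\dim\check{\mathcal H}$.

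Let $\mathscr B=\bigoplus_i\mathfrak B(\mathbb C^{d_i})$. Tracing out the $\omega_i$ and reinserting them factors $\Theta^\dagger$ through $\mathscr B$. Taking duals and undoing the conjugation by $A^{1/2}$ gives CP maps $\mathcal R:\mathfrak B(\check{\mathcal H})\to\mathscr B$ and $\mathcal J:\mathscr B\to\mathfrak B(\check{\mathcal H})$ with
$$\mathcal J\mathcal R=\Pi,\qquad\mathcal R\mathcal J=\mathrm{id}_{\mathscr B}.$$

*Step 4: the compressed maps have one Kraus operator.* Let $\mathcal F_k=\mathcal R\check{\mathcal M}_k\mathcal J$. The map $\Pi\check{\mathcal M}_k\Pi\mathcal G_k\Pi$ belongs to the group of Step 2, so $\mathcal F_k$ has a CP inverse on $\mathscr B$. In particular $\mathcal F_k(1)>0$.

Conjugating by $\mathcal F_k(1)^{-1/2}$ gives a unital CP map with a CP inverse, which is a $*$-automorphism [20]. Therefore $\mathcal F_k=K'_k\cdot K_k'^\dagger$, where $K_k'$ is invertible and permutes the summands of $\bigoplus_i\mathbb C^{d_i}$. Since $\mathcal J\mathcal F_w\mathcal R$ lies over $T_w$, (6) gives
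$$\|K'_w\|^2\asymp P(w). \tag{7}$$

*Step 5: normalization.* Put $K'$ in block triangular form with irreducible diagonal blocks $K^i$, and let $r_i$ be their constants in (F3). The matrix $\sum_kK'_k\otimes\overline{K'_k}$ is block triangular, with diagonal blocks $\sum_kK_k^i\otimes\overline{K_k^j}$. By the Cauchy–Schwarz inequality, these have spectral radius at most $r_ir_j$.

If all $r_i<1$, then $\sum_{|w|=t}\|K'_w\|^2\to0$, contradicting (7). So some $r_i\ge1$. The normalization of that block has record
$$P_i(w)\asymp r_i^{-2|w|}\|K^i_w\|^2\lesssim P(w),$$
and Lemma 1 gives $P_i=P$. ∎

### B. Minimality

**Theorem 2.** *Consider a CE with an invertible instrument and a stationary initial state, and let $d_*$ be given by (5).*

1. *Algorithm 1 reproduces the record and, with a suitable $\check{\mathcal C}$, every output.*
2. *Every perfect model of the record has dimension at least $d_*$.*
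3. *If the instrument is reversible, every model of the record has dimension at least $d_*$. In this case Algorithm 1 solves Problem 1.*
4. *If the instrument is reversible and irreducible, and $G$ is connected, then the instrument of every model of dimension $d_*$ is unitarily equivalent to a core.*

*Proof.* The records agree by Theorem 1. By Proposition 1, each $p_i\mathcal M_w(\rho_i)$ is a fixed linear function of the block of $\check{\mathcal M}_w(\tau)$ corresponding to its class. Summing these functions and composing with $\mathcal C$ proves 1.

Consider any model of the record. Since the record is stationary, replacing the model's state by the limit of its Cesàro means does not change it. Decompose this stationary state by (F2). By uniqueness of the ergodic decomposition, the record of each class $a$ is the record of some irreducible restriction of the model. Distinct classes use orthogonal subspaces.

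Proposition 3 applies to each of these restrictions. In case 2 we use (A1). In case 3 we use (A2), since restrictions of a reversible instrument are reversible. By Theorem 1, the restriction for class $a$ has dimension at least $\min_\Lambda d_\Lambda$. Summing over $a$ proves 2 and 3.

In case 4, the same bounds show that the model is irreducible. They also show that the family $K'$ of Step 4 is irreducible, of dimension $d_*$. By Theorem 1 it is similar to a core, up to phases. As $G$ is connected, the associated representation $\pi$ is irreducible.

By Lemma 3(2), $\pi(\mathfrak p)$ lies in the Lie algebra of the Kraus group of $K'$, which preserves each $\mathbb C^{d_i}$. So there is only one summand, and $\Pi$ has full rank. Hence $\Pi=\mathrm{id}$ and each $\check{\mathcal M}_k$ has a CP inverse. As in Step 4, $\check{\mathcal M}$ is an invertible instrument, and Theorem 1 concludes the proof. ∎

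The number $d_*$ is also a sharp threshold for nonstationary initial states.

**Corollary 1.** *Let the instrument be irreducible and reversible, with stationary state $\rho$.*

1. *From any initial state, the relative entropy of the first $t$ outcomes with respect to the reduced model is at most $\log\|\rho^{-1}\|$, for all $t$.*
2. *There are $C,\delta>0$ with the following property. For every instrument of dimension less than $d_*$, and all initial states of the two systems, the laws of the first $t$ outcomes are at total variation distance at least $1-Ce^{-\delta t}$.*

*Proof.* Part 1 follows from $\rho_0\le\|\rho^{-1}\|\rho$.

For part 2, fix a dimension below $d_*$. The triples consisting of an instrument of that dimension and two initial states form a compact set. No triple gives equal records $P,Q$, since Cesàro averaging would then contradict Theorem 2(3). The closed sets on which $P=Q$ for words of length $\ell$ decrease with $\ell$, so one of them is empty. For this $\ell$, compactness gives
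$$\sum_{|w|=\ell}\sqrt{P(w)Q(w)}\le\theta<1$$
uniformly over the triples.

After any common past, the two systems are again in some pair of states. The same sum over words of length $t$ is therefore at most $\theta^{\lfloor t/\ell\rfloor}$. The total variation distance is at least one minus this sum. ∎

## VI. Applications

### A. Split and complex Kraus groups

Let $K$ be an irreducible invertible instrument. If $\mathfrak s$ is split, such as $\mathfrak{sl}_n(\mathbb R)$, then $\lambda$ is the whole highest weight and there is one lift. The record then identifies the instrument up to the register and unitaries in (3). With the trace as the only output, the reduction of [1] attains $d_*$.

Suppose instead that $G$ is connected and $\mathfrak s$ is a complex semisimple algebra, viewed as a real one. Its irreducible representations are $V_\mu\otimes\overline{V_\nu}$, with highest restricted weight $\mu+\nu$. If $\lambda=\sum_im_i\varpi_i$ on $\mathfrak s$, in terms of fundamental weights, there are exactly $\prod_i(m_i+1)$ lifts. Since $V_{\mu+\nu}$ occurs in $V_\mu\otimes V_\nu$, we get $d_*=\dim V_\lambda$. For $G=GL(\mathcal H)$ with $\dim\mathcal H\geq2$, the only cores are $K$ and its complex conjugate.

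The remaining examples use $\mathfrak s=\mathfrak{so}(m,1)$ with $m\ge3$. Its highest weights are sequences $\ell_1\ge\dots\ge\ell_{s-1}\ge|\ell_s|$ with $s=\lfloor(m+1)/2\rfloor$. The entries are all integers or all half-integers, and $\ell_s\ge0$ when $m$ is even. The highest restricted weight is $\ell_1$, the largest eigenvalue of a unit boost. The record therefore determines $\ell_1$ and places no further constraint on the other entries.

### B. Weakly measured anticommuting observables

Let $\gamma_1,\dots,\gamma_m$ be anticommuting Hermitian unitaries acting irreducibly, so that $\dim\mathcal H=2^{\lfloor m/2\rfloor}$. At each step one of them is chosen at random and measured with strength $\kappa>0$:
$$K_{j,\pm}=(2m\cosh2\kappa)^{-1/2}e^{\pm\kappa\gamma_j}.$$
This instrument is reversible, and its stationary state is maximally mixed. The observable subspace for the trace output is $\operatorname{span}\{1,\gamma_1,\dots,\gamma_m\}$, so there is a linear filter of dimension $m+1$.

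The Zariski closure of the powers of $e^{\kappa\gamma_j}$ contains all $e^{t\gamma_j}$, and the $\gamma_j/2$ are the unit boosts of $\mathfrak{so}(m,1)$ in a spin representation. Thus $G$ is connected and $\ell_1=1/2$. Only spin or half-spin modules have this weight. By Theorem 2, every quantum model of the record needs
$$d_*=2^{\lfloor m/2\rfloor}$$
levels, however weak the measurement. The bound from the linear dimension gives only $\sqrt{m+1}$.

### C. Monitored fermions on a star

Consider $N/2$ fermions on sites $0,1,\dots,m$, where $N=m+1\ge6$ is even. The hopping between the center and a random leaf is weakly measured:
$$K_{j,\pm}=c\,e^{\pm\kappa X_j},\qquad X_j=f_0^\dagger f_j+f_j^\dagger f_0,\qquad c^{-2}=2(m+N\sinh^2\kappa).$$
Here $\kappa>0$ and the $f_j$ are annihilation operators. We have $X_j^3=X_j$, and $\sum_jX_j^2=N/2$ at half filling. Hence this is a reversible instrument, and the maximally mixed state is stationary.

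On one particle, the $X_j$ are the unit boosts of $\mathfrak{so}(m,1)$. The half-filled space $\bigwedge^{N/2}\mathbb C^N$ splits into two inequivalent modules, with highest weights $(1,\dots,1,\pm1)$. The output algebra contains the $X_j$, and hence both full matrix blocks. Projecting onto it leaves all $\binom N{N/2}$ levels.

Both blocks have $\ell_1=1$. The lifts are the two blocks themselves and the spaces $\bigwedge^j\mathbb C^N$ with $1\le j<N/2$. The smallest is $j=1$, with the same core for both blocks:
$$\check K_{j,\pm}=c\exp\!\Big[\pm\kappa\Big(\sqrt m\,|0\rangle\langle j|+\tfrac1{\sqrt m}\,|j\rangle\langle0|\Big)\Big],\qquad \tau\propto\operatorname{diag}(m^2,1,\dots,1).$$
Thus a single particle with asymmetric hopping generates exactly the record of the maximally mixed half-filled system. The many-body conditional state is a fixed linear function of its state. By Theorem 2, no quantum model has fewer than $d_*=N$ levels.

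### D. Reversibility cannot be dropped

A suitably rescaled large boost in $SO^0(m,1)$ is close to a rank-one projector. In a suitable basis of $\mathbb R^{m+1}$, this projector has positive entries. So the elements with positive entries in that basis form a nonempty open set.

Choose finitely many elements $g_k$ of the connected spin group that generate a dense subgroup and whose images $B_k$ lie in this set. This is possible because the group is connected: take one such $g$, together with products $gh_i$, where the $h_i$ are close to the identity and generate a dense subgroup. Let $K$ be the normalization of $\{g_k\}$ in the representation of Section VI-B, with constant $r$. By Theorem 2(2), every perfect model of its record needs $2^{\lfloor m/2\rfloor}$ levels.

The spin and vector representations have $\ell_1=1/2$ and $\ell_1=1$. Polar decomposition therefore gives $\|K_w\|^2\asymp\|A_w\|$, where $A_k=r^{-2}B_k$. Summing over words shows that the positive matrix $\sum_kA_k$ has spectral radius one. After a diagonal similarity it is column stochastic.

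Assign the Kraus operators $\sqrt{(A_k)_{ij}}\,|i\rangle\langle j|$ to outcome $k$. They define an irreducible instrument, which by Lemma 1 has the same record as $K$. It is a classical hidden Markov model with only $m+1$ states.

## VII. Conclusions

For irreducible instruments with one invertible Kraus operator per outcome, the stationary record determines the model up to an unobserved register, phases, and the choice of one of finitely many lifts. Projection onto the output algebra removes the register. Choosing the smallest lift gives the minimal perfect model and, for reversible measurements, the minimal quantum model. The examples show that this second step can save exponentially, and that the minimum can also be exponentially larger than the linear filter.

We have not determined the minimum when the original Kraus operators are singular, as for projective measurements and quantum jumps. Also open are the minimum over noisy models of non-reversible instruments, and exact minimal reduction from nonstationary initial states.
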